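# Incremental Network Design with Shortest Path Savings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study incremental network design when a construction plan is judged by what it saves. One arc can be built in each of $T$ periods, and the objective is to maximize the total reduction in the length of a shortest $s$–$t$ path. We give a 26-approximation algorithm for horizons that are long enough to build every arc, and an $O((\log T)^{1/3})$-approximation algorithm for arbitrary horizons. We show that the second ratio is best possible up to a constant factor under the Strongish Planted Clique Hypothesis. Under the Parameterized Inapproximability Hypothesis, no constant ratio is possible for arbitrary horizons.

## 1 Introduction

Suppose that a road network is upgraded one link at a time, and that in each period traffic follows a shortest route from an origin to a destination. The order of construction determines the total travel cost over the planning horizon. Baxter, Elgindy, Ernst, Kalinowski and Savelsbergh [2] introduced the problem of minimizing this cost and gave a 4-approximation algorithm. The case for such a project, however, rests on its *savings*, the travel cost that it avoids in comparison with building nothing. Minimizing cost and maximizing savings have the same optimal solutions, but a guarantee for one does not carry over to the other. In particular, a plan whose cost is within a factor of four of the optimum may save next to nothing.

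We ask what fraction of the achievable savings can be secured in polynomial time. The answer depends on the horizon $T$. If there is time to build every arc, as is assumed for shortest paths in [2], a constant fraction can be secured. If the horizon is part of the input, as in the general framework of [2], building one well-chosen path gives an $O(\log T)$-approximation. We improve this to $O((\log T)^{1/3})$. We also show that any asymptotic improvement would refute the Strongish Planted Clique Hypothesis. Under that hypothesis, the approximation threshold is therefore $\Theta((\log T)^{1/3})$.

The algorithms rest on a structural property. Apart from contributions that can be compared with a single path, an optimal plan earns its savings on routes that leave one fixed path once and rejoin it once, and all these detours pass over a common node. The difficulty of the problem lies in how their left and right ends interleave.

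Section 2 reviews related work, and Section 3 defines the problem. In Section 4, we prove the hardness results. In Section 5, we establish the structural property and analyze a simple heuristic for long horizons. In Section 6, we develop the algorithm for arbitrary horizons. Section 7 discusses extensions and open questions.

## 2 Literature review

The closest earlier work is [2], from which we take the model and the use of shortest paths with a bounded number of new arcs. Engel et al. [7] study the corresponding problem for minimum spanning trees. Kalinowski et al. [11] treat maximum flows and obtain constant ratios for unit capacities. Goemans and Unda [9] obtain a guarantee of $(9+\sqrt{21})/15$ for a class of cumulative maximization problems that includes matchings and matroid intersection. A separate line of research compares an incremental solution with the best solution for each budget; see Bernstein et al. [3] and Disser et al. [6]. We are not aware of an earlier approximation result for the savings in the shortest path problem.

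Our hardness results start from those of Manurangsi et al. [14] for dense subgraphs and of Dabrowski et al. [4] for constraint satisfaction. Encoding the value of a variable as a choice among parallel paths is a standard device; see, for example, [12]. Our algorithm uses the decomposition into monotone subsequences that goes back to Erdős and Szekeres [8]. Gupta et al. [10] used monotone subsequences in a similar spirit for the $k$-forest problem.

## 3 The Incremental Network Design Problem with Shortest Path Savings

An instance consists of a network $D=(N,A_e\cup A_p)$ with $n$ nodes, rational arc lengths $l_a\ge0$, a source $s$, a sink $t$, and a horizon $T\geq 1$. The arcs in $A_e$ exist and contain an $s$–$t$ path. The arcs in $A_p$ are potential. For $S\subseteq A_p$, let $d(S)$ be the length of a shortest $s$–$t$ path in $A_e\cup S$, and put $d_0=d(\emptyset)$.

A *plan* is a sequence of distinct potential arcs. One arc is built per period and is usable from the next period on. We count periods from the end of the horizon. For $j=1,\dots,T$, let $U_j$ consist of the first $T-j$ arcs of the plan, or of all its arcs if it is shorter, and put
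$$\gamma_j=d_0-d(U_j).$$
Then $\gamma_1\ge\dots\ge\gamma_T=0$. The *savings* of the plan are $\sum_j\gamma_j$, and its total cost is $Td_0-\sum_j\gamma_j$. Let OPT denote the maximum savings. An $\alpha$-approximation algorithm returns a plan that saves at least $\mathrm{OPT}/\alpha$. Throughout, $L=\lfloor\log_2T\rfloor+1$.

**An example.** Let $q\ge2$, and let the potential arcs form a path $s=x_0,x_1,\dots,x_{2q+1}=t$ of length zero. The existing arcs are $(s,t)$, $(s,x_{q+1})$ and $(x_{q+1},t)$, with lengths $2q$, $2q-1$ and $q$. Let $T=|A_p|+1=2q+2$. The 4-approximation algorithm of [2] starts with the last $q$ arcs of the path and saves $3q+1$. Building the path from $s$ to $t$ saves $q^2+2q$. Thus that algorithm can lose a factor of $\Omega(T)$ in savings.

For a walk $W$, let $l(W)$ be its length and $c(W)$ its number of potential arcs, counted with multiplicity. The *gain* of an $s$–$t$ walk is $g(W)=d_0-l(W)$. Let $d_q(u,v)$ be the least length of a $u$–$v$ path with at most $q$ potential arcs. These values can be computed in polynomial time, as shortest paths in a network with one copy of $N$ for each value of $q\le|A_p|$. Put
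$$V=\max_{0\le q<T}\,(T-q)\bigl(d_0-d_q(s,t)\bigr).$$
The *single-path plan* builds a path that attains this maximum, and it saves at least $V$.

**Observation 1.** *Every $s$–$t$ walk $W$ with $g(W)>0$ satisfies $T-c(W)\le V/g(W)$. Consequently, every plan satisfies $\gamma_j\le V/j$ for all $j$.*

*Proof.* The first claim is trivial if $c(W)\ge T$. Otherwise it follows from the definition of $V$ with $q=c(W)$. For the second claim, apply the first to a shortest path in $A_e\cup U_j$. ∎

Since $\sum_{j\le T}1/j\le L$, the single-path plan is an $L$-approximation.

## 4 Complexity

A *complete constraint system* has variables $1,\dots,k$ with non-empty finite domains, and one constraint for each pair of variables. The constraint specifies which pairs of values are compatible. The *value* of an assignment is the fraction of the constraints that it satisfies.

**Lemma 1.** *From a complete constraint system $\Gamma$ with $k\ge2$ variables, one can construct in time $2^{O(k^3)}|\Gamma|^{O(1)}$ an acyclic instance with the following properties.*

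1. *The horizon depends only on $k$, and $\log T=\Theta(k^3)$.*
2. *If $\Gamma$ is satisfiable and $1\le\alpha\le k/6$, then any plan that saves at least $\mathrm{OPT}/\alpha$ can be converted, within the same time bound, into an assignment of value at least $1/(12\alpha)$.*

*Proof.* The instance contains $k$ copies of $\Gamma$, called *windows*, on widely separated time scales. A plan can afford to try several values for a variable in only one of the windows that it uses.

*Construction.* Number the $E=k(k-1)$ ordered pairs $(y,x)$ of distinct variables by $e=1,\dots,E$, so that $x$ is non-decreasing. For windows $w=1,\dots,k$, define
$$B_1=1,\qquad \rho_{w,e}=2^{e+2}kB_w,\qquad B_{w+1}=2\rho_{w,E}.$$
In the lexicographic order of $(w,e)$, each $\rho_{w,e}$ is a multiple of its predecessor and at least twice as large. Put $Z=\rho_{k,E}$.

A *bundle* for a variable consists of internally disjoint parallel paths, called *branches*, one for each value of the variable. The branches of a bundle have equally many arcs. All their arcs are potential and have length zero. We form two disjoint chains of bundles in series.

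The *left chain* starts at $s$. For $w=k,k-1,\dots,1$ and $y=1,\dots,k$, in this order, it has a bundle for $y$ whose branches have $2B_w$ arcs. The middle node of the branch for value $\sigma$ is the *port* $u(w,y,\sigma)$. A path through the left bundles of windows $1,\dots,w$ has
$$\Lambda_w=2k(B_1+\dots+B_w)\le4kB_w\le\rho_{w,1}/2$$
arcs.

The *right chain* ends at $t$. The *depth* of one of its nodes is the number of arcs from the start of the chain to that node. For $w=1,\dots,k$ and $x=1,\dots,k$, in this order, the chain has a bundle for $x$ that ends at depth $\frac32\rho_{w,x(k-1)}$. For a pair $(y,x)$ with number $e$, this bundle starts at depth at most $\frac34\rho_{w,e}$ and ends at depth at least $\frac32\rho_{w,e}$. The node at depth $\rho_{w,e}$ on its branch for value $\sigma'$ is the port $v(w,e,\sigma')$.

In both chains, every port of window $w$ is at least $B_w$ arcs away from both ends of its branch.

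There is an existing arc $(s,t)$ of length $2Z$. For each window $w$, each pair $(y,x)$ with number $e$, and all compatible values $\sigma$ of $y$ and $\sigma'$ of $x$, there is an existing arc from $u(w,y,\sigma)$ to $v(w,e,\sigma')$. It has length $2Z-Z/\rho_{w,e}$, and we say that it has *type* $(w,e)$. Finally, let $T=\Lambda_k+\frac32Z$. Since $2^{kE}\le Z\le T\le2Z=(2^{E+3}k)^k$, we have $\log T=\Theta(k^3)$.

Every $s$–$t$ path $W$ other than the arc $(s,t)$ contains exactly one typed arc, whose type we assign to $W$. If the type is $(w,e)$, then $W$ has between $\Lambda_k-\Lambda_w$ and $\Lambda_k$ arcs in the left chain, and $\frac32Z-\rho_{w,e}$ arcs in the right chain. Hence
$$g(W)=Z/\rho_{w,e}\qquad\text{and}\qquad\rho_{w,e}\le T-c(W)\le\tfrac32\rho_{w,e}.\tag{1}$$

*A good plan.* Given a satisfying assignment, select the corresponding branch in every bundle. Build the selected branches of the left chain, and then those of the right chain backwards from $t$. A path of type $(w,e)$ is usable once $T-\rho_{w,e}$ arcs are built. The periods $j$ with $\rho_{w,e}/2<j\le\rho_{w,e}$ therefore save at least $Z/2$ in total. These ranges are disjoint, so $\mathrm{OPT}\ge kEZ/2$.

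*Decoding.* Take any plan with positive savings. For each $j$ with $\gamma_j>0$, fix a shortest path $W_j$ in $A_e\cup U_j$. Since $j\le T-c(W_j)$, it follows from (1) that each type contributes at most $\frac32Z$ to the savings. Let $w^*$ be the window of $W_1$. No $W_j$ has a smaller window, because $\gamma_j\le\gamma_1$.

Let $w>w^*$. The path $W_1$ traverses one branch of every bundle of window $w$. Its branches define an assignment $\varphi_w$ in the left chain and an assignment $\psi_w$ in the right chain. By (1),
$$|U_1\setminus W_1|\le T-c(W_1)\le\tfrac32\rho_{w^*,E}<B_w.$$
A path that uses a port on any other branch of window $w$ contains at least $B_w$ arcs of that branch. So no $W_j$ uses such a port. Therefore type $(w,e)$, where $e$ is the number of $(y,x)$, occurs only if $\varphi_w(y)$ and $\psi_w(x)$ are compatible.

Let $p$ be the maximum, over $w>w^*$, of the number of ordered pairs that are compatible in this sense, with $p=0$ if $w^*=k$. The plan saves at most $\frac32Z(E+kp)$. If it saves at least $kEZ/(2\alpha)$ and $\alpha\le k/6$, then
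$$kp\ge\frac{kE}{3\alpha}-E\ge\frac{kE}{6\alpha}.$$
Fix a window $w$ that attains $p$, and give each variable its value under $\varphi_w$ or under $\psi_w$, independently and with equal probability. The expected number of satisfied constraints is at least $p/4\ge\binom k2/(12\alpha)$. Trying all $2^k$ choices yields the required assignment. ∎

We apply the lemma under two hypotheses.

The *Strongish Planted Clique Hypothesis* (SPCH) [14] asserts that, for some $\delta\in(0,\frac12)$, no algorithm with running time $\nu^{o(\log\nu)}$ distinguishes, with success probability $2/3$, the random graph $G(\nu,\frac12)$ from the same graph with a planted clique of size $\lceil\nu^\delta\rceil$. By [14, Theorem 2], it implies the following.

**(A)** For no function $f$ is there an $f(k)\nu^{O(1)}$-time algorithm that, given a $\nu$-vertex graph containing a $k$-clique, finds $k$ vertices inducing at least $\binom k2/o(k)$ edges.

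The *Parameterized Inapproximability Hypothesis* (PIH) [13] concerns systems $\Gamma$ of binary constraints on $k$ variables. It asserts that, for some $\delta_0>0$, no $f(k)|\Gamma|^{O(1)}$-time algorithm with computable $f$ distinguishes satisfiable systems from those of maximum value at most $1-\delta_0$. By [4, Theorem 35], it implies the following.

**(B)** For every $\delta>0$, no such algorithm distinguishes satisfiable complete systems from complete systems of maximum value at most $\delta$.

**Theorem 1.** *Consider algorithms for arbitrary horizons whose running time is a computable function of $T$ times a polynomial in the input size. Even on acyclic networks,*

1. *no such algorithm has ratio $o((\log T)^{1/3})$ if SPCH holds; and*
2. *no such algorithm has a constant ratio if PIH holds.*

*Proof.* Suppose that an algorithm has ratio $\alpha=o((\log T)^{1/3})$. On the instances of Lemma 1 we have $\alpha=o(k)$, so $\alpha\le k/6$ for large $k$. Bounded values of $k$ can be handled by enumeration.

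For the first claim, take a $\nu$-vertex graph that contains a $k$-clique. By [1], one can construct in time $2^{O(k)}\nu^{O(1)}$ a family of $k$-colourings of its vertices such that every $k$-set receives distinct colours in one of them. Each colouring that uses all the colours defines a complete system, in which the domains are the colour classes and adjacent vertices are compatible. One of these systems is satisfiable. Applying Lemma 1 to all of them yields $k$ distinct vertices that induce at least $\binom k2/(12\alpha)$ edges. This contradicts (A).

If $\alpha$ is constant, Lemma 1 contradicts (B) for any $\delta<1/(12\alpha)$. ∎

Together with [5, Theorem 2], Lemma 1 also excludes the ratio $O((\log T)^{1/3-\varepsilon})$, for every $\varepsilon>0$, under the Gap Exponential Time Hypothesis. We do not rely on this, since refutations of that hypothesis have recently been announced; see the account in [15].

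## 5 A Simple Heuristic for Long Horizons

From now on, $U_j$ and $\gamma_j$ refer to a fixed optimal plan, and we assume that $\mathrm{OPT}>0$. Suppose that an index $b$ and a set $S\subseteq A_p$ satisfy
$$U_b\subseteq S,\qquad|S|\le T-b,\qquad G:=d_0-d(S)>0.\tag{2}$$
Let $P$ be a shortest $s$–$t$ path in $A_e\cup S$, and put $Y=V/G$. Observation 1 gives
$$b\le T-c(P)\le Y\qquad\text{and}\qquad|S\setminus P|\le T-c(P)\le Y.\tag{3}$$

A *bridge* is a path $Q$ in $A_e\cup S$ that leads from a node $u$ of $P$ to a later node $v$ of $P$ and shares no arc with $P$. Its *span* is the set of arcs of the subpath $P[u,v]$. Its *route* is the walk $P[s,u]\,Q\,P[v,t]$, and its *gain* is the gain of its route. It *passes over* each node of $P[u,v]$. By (3), every bridge has $c(Q)\le Y$.

**Lemma 2.** *There is a node $z$ on $P$ with the following property. For every $j\ge18Y$ with $\gamma_j>0$, there is a bridge over $z$ whose gain is at least $\gamma_j$ and whose span contains at least $j/2$ potential arcs.*

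*Proof.* Fix such an index $j$. Then $j\ge b$, so $U_j\subseteq S$. Let $R_j$ be the set of potential arcs of $P$ that are not in $U_j$. By (3),
$$|R_j|\ge c(P)-(T-j)\ge j-Y.$$

Let $W$ be a shortest $s$–$t$ path in $A_e\cup U_j$, and cut it at every node of $P$. Each piece either is an arc of $P$ or contains no arc of $P$. Define the *excess* of a piece $Q$ from $u$ to $v$ as
$$l(Q)+l(P[s,u])-l(P[s,v]).$$
Excesses are non-negative, since $P$ is a shortest path in $A_e\cup S$. They add up to $l(W)-l(P)=G-\gamma_j<G$.

Every arc $a\in R_j$ lies in the span of a piece that is a bridge. Indeed, some piece leads from the part of $P$ before $a$ to the part after $a$, and this piece is not $a$ itself. Call a bridge among the pieces *light* if its excess is at most $G/2$, and *heavy* otherwise. At most one is heavy.

We claim that the light bridges together span at most $8Y$ potential arcs. First consider a group of them with disjoint spans and total excess at most $G/2$, and let $\mu$ be the number of potential arcs that it spans. Substitute these bridges into $P$. They are arc-disjoint, so the resulting walk has at most
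$$c(P)-\mu+|S\setminus P|\le T-\mu$$
potential arcs. Its gain is at least $G/2$. Observation 1 now gives $\mu\le2Y$.

Next, choose an inclusion-minimal family of light bridges that spans every arc spanned by a light bridge, and order it along $P$. By minimality, the odd-numbered members have disjoint spans, and so do the even-numbered members. Within each of these two subfamilies, start with singleton groups, and merge two groups whenever their combined excess is at most $G/2$. At the end, any two groups of the same subfamily have combined excess greater than $G/2$. There cannot be two disjoint pairs of this kind, because the total excess is less than $G$. Hence there are at most four groups in all, which proves the claim.

Since $|R_j|\ge17Y$, there is a heavy bridge, and it spans all but at most $8Y$ arcs of $R_j$. Its span thus contains at least $j-9Y\ge j/2$ potential arcs. Its gain is $G$ minus its excess, which is at least $\gamma_j$.

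Finally, let $j_0=\lceil18Y\rceil$. Then $R_{j_0}\subseteq R_j$ and $|R_{j_0}|\ge17Y$, so the span contains more than half of $R_{j_0}$. Being a subpath of $P$, it contains the $\lceil|R_{j_0}|/2\rceil$-th arc of $R_{j_0}$ along $P$. This arc does not depend on $j$, and we take $z$ to be its tail. ∎

When every arc can be built, we may take $P$ to be a shortest $s$–$t$ path in $D$, called an *ultimate shortest path* in [2]. Only $z$ is then unknown.

**Algorithm 1** (for $T\ge|A_p|+1$).

1. Compute an ultimate shortest path $P$.
2. For each node $z$ of $P$, form two plans.
   - The *right plan* builds all potential arcs outside $P[z,t]$, and then those of $P[z,t]$ backwards from $t$.
   - The *left plan* builds all potential arcs outside $P[s,z]$, and then those of $P[s,z]$ forwards from $s$.
3. Return the best of these plans and the single-path plan.

**Theorem 2.** *Algorithm 1 is a polynomial-time 26-approximation algorithm for instances with $T\ge|A_p|+1$.*

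*Proof.* Condition (2) holds with $b=1$ and $S=A_p$. Since $\gamma_j\le G$, the indices $j<18Y$ contribute at most $18YG=18V$ to OPT.

Let $z$ be as in Lemma 2. Consider $j\ge18Y$ with $\gamma_j>0$, and let its bridge lead from $u$ to $v$. Then $c(P[z,v])\ge j/4$ or $c(P[u,z])\ge j/4$. In the first case, the route of the bridge avoids the last $\lceil j/4\rceil$ arcs of the right plan. That plan therefore saves at least $\gamma_j$ in the period with index $\lceil j/4\rceil$. In the second case, the same holds for the left plan.

Each period of either plan is charged by at most four indices $j$. So these indices contribute at most four times the combined savings of the two plans, and the ratio is at most $18+4+4$. ∎

## 6 Approximation Algorithm

Now let $T\le|A_p|$. Here the path $P$ is unknown, and Section 4 shows that choosing its two ends together can be hard. We therefore optimize over a restricted family of structures that can be handled by dynamic programming.

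A *ladder* on a non-empty set $I\subseteq\{0,\dots,L-1\}$ of *scales* consists of the following walks.

- The *left rail* starts at $s$. For each $i\in I$, one of its visits to a node $u_i$ is marked, and it ends at the last mark.
- The *right rail* ends at $t$. It has marked visits to nodes $v_i$, in increasing order of $i\in I$, and it starts at the first mark.
- For each $i\in I$, the *rung* $i$ is a walk from $u_i$ to $v_i$.

Marks may coincide. The route $W_i$ follows the left rail to its mark $u_i$, then rung $i$, and then the right rail from its mark $v_i$ to $t$. Let $C$ be the number of potential arcs on the left rail and all the rungs. Let $\beta_i$ be the number on the right rail after the mark $v_i$. Both are counted with multiplicity. The ladder is *feasible* if
$$C+\beta_i\le T-2^i\qquad\text{for all }i\in I,$$
and its *worth* is $\sum_{i\in I}2^ig(W_i)$.

A feasible ladder defines a plan: build the left rail and the rungs, and then the right rail backwards from $t$, skipping arcs that are already built. The route $W_i$ is usable in the periods with indices $2^{i-1}<j\le2^i$. These ranges are disjoint, so the plan saves at least half the worth.

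A ladder is *layered* if $I$ can be cut into *runs* of consecutive members such that the left rail visits the runs from highest to lowest, and visits the marks within each run in increasing order of scale. Coinciding marks may be ordered arbitrarily.

**Lemma 3.** *A feasible layered ladder of maximum worth can be found in polynomial time.*

*Proof.* There are at most $3^L=O(T^{\log_23})$ choices of $I$ and its runs. Fix one of them, together with a bound $\bar C\le T$ on $C$.

The marks divide a ladder into $3|I|$ segments: a left segment ending at each $u_i$, the rungs, and a right segment starting at each $v_i$. The worth equals $d_0\sum_{i\in I}2^i$ minus a weighted sum of the segment lengths. The weight of a segment is the sum of $2^i$ over the routes $W_i$ that contain it, and this depends only on $I$ and its runs.

We may therefore give each segment an *allowance* $q\in\{0,\dots,T\}$ of potential arcs, and take it to be a path of length $d_q(\cdot,\cdot)$ between its ends. The allowances of the left segments and rungs must add up to at most $\bar C$. The total allowance $\beta_i$ on the right rail after $v_i$ must be at most $T-\bar C-2^i$.

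Choose $(u_i,v_i,\beta_i)$ in increasing order of $i$, and pay for each segment as soon as both of its ends are known. A left segment joins two consecutive marks of a run, or the last mark of a run to the first mark of the next lower run, or $s$ to the first mark of the highest run. So it suffices to remember

- the current values of $u_i$, $v_i$ and $\beta_i$;
- the first left mark of the current run and of the next lower run; and
- the allowance spent so far on left segments and rungs.

This gives $O(n^4T^2)$ states per scale, each with polynomially many transitions. ∎

The *reversed instance* is obtained by reversing all arcs and exchanging $s$ and $t$. Every plan has the same savings in both instances.

**Algorithm 2** (for arbitrary $T$).

1. If $T\ge|A_p|+1$, return the output of Algorithm 1.
2. Compute a feasible layered ladder of maximum worth in the given instance, and another in the reversed instance.
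3. Return the best of their two plans and the single-path plan.

We bound OPT from above in terms of a family of bridges, and then show that few layered ladders cover this family.

**Upper bound.** Let $b$ be the smallest index with $b\gamma_b\ge V/L$. If there is none, then $\mathrm{OPT}\le(V/L)\sum_j1/j\le V$, and the single-path plan is optimal. Otherwise, the same estimate gives $\sum_{j<b}\gamma_j\le V$.

Condition (2) holds with $S=U_b$, and $b\le Y=V/\gamma_b\le Lb$. Put $J=32LY$. By Observation 1,
$$\sum_{b\le j<J}\gamma_j\le V\bigl(1+\ln(J/b)\bigr)\le V\bigl(1+\ln(32L^2)\bigr).$$

For each $j\ge J$ with $\gamma_j>0$, take the bridge over $z$ given by Lemma 2. If it leads from $u$ to $v$, put $\lambda=c(P[u,z])$ and $\rho=c(P[z,v])$. By passing to the reversed instance if necessary, we may assume that the bridges with $\rho\ge\lambda$ account for at least half of $\sum_{j\ge J}\gamma_j$. We discard the others.

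Each remaining bridge has $\rho\ge j/4\ge8LY$. Define its scale $i$ by $2^{i+1}\le\rho<2^{i+2}$. Then $2^i>2LY$, $i<L$, and $j<2^{i+4}$. Let $I$ be the set of scales that occur. For each $i\in I$, keep one bridge $Q_i$ of that scale with the largest gain. Denote its gain by $g_i$, its ends by $u_i$ and $v_i$, and its two counts by $\lambda_i$ and $\rho_i$.

Fewer than $2^{i+4}$ indices $j$ have scale $i$, and each of them has $\gamma_j\le g_i$. Therefore
$$\mathrm{OPT}\le\bigl(2+\ln(32L^2)\bigr)V+32\sum_{i\in I}2^ig_i.\tag{4}$$
The bridges that we have kept satisfy
$$c(Q_i)\le Y\le\frac{2^{\min I}}{2L},\qquad\rho_i\ge2^{i+1},\qquad\lambda_i<2^{i+2},\tag{5}$$
and the nodes $v_i$ lie on $P[z,t]$ in increasing order of $i$.

**Lower bound.** Put $r=\lceil L^{1/3}\rceil+1$ and $H=r^2$. Since $r\geq 2$ and $L\le(r-1)^3\le2^{3(r-2)}$, we have
$$4L\le2^{3r-4}\le2^H.$$

**Lemma 4.** *The set $I$ can be partitioned into at most $5r$ classes such that each class $I'$ carries a feasible layered ladder of worth $\sum_{i\in I'}2^ig_i$.*

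*Proof.* In each ladder, the left rail will be an initial part of $P[s,z]$, the right rail will be $P[v_{\min I'},t]$, and route $i$ will be the route of $Q_i$. Such a ladder has the stated worth. It is feasible provided that each rung has at most $2^{\min I'}/L$ potential arcs. Indeed, there are at most $L$ rungs, so for $i\in I'$,
$$C+\beta_i\le c(P)-\rho_i+2^{\min I'}\le T-2^{i+1}+2^i=T-2^i.\tag{6}$$

For $q=0,1,\dots$, let *block* $q$ consist of the scales $i\in I$ with $qH\le i<(q+1)H$. Call a scale $i$ in block $q$ *near* if $\lambda_i\le2^{qH}/(2L)$, and *far* otherwise.

*Near scales.* The near scales of one block $q$ form a class $I'$. Let $u^*$ be the earliest of their nodes $u_i$ on $P$. End the left rail at $u^*$, place all left marks there, and use $P[u^*,u_i]\,Q_i$ as rung $i$. By (5), this rung has at most
$$\frac{2^{qH}}{2L}+Y\le\frac{2^{\min I'}}{L}$$
potential arcs, so the ladder is feasible. It is layered because its left marks coincide. There are at most $\lceil L/H\rceil\le r$ such classes.

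*Far scales.* Here we use the bridges $Q_i$ themselves as rungs. Feasibility follows from (5) and (6), and it remains to make the ladders layered.

Let $i$ and $i'$ be far scales in blocks $q$ and $q'\ge q+2$. Then
$$\lambda_{i'}>\frac{2^{(q+2)H}}{2L}\ge2^{(q+1)H+1}>\lambda_i,$$
so $u_{i'}$ precedes $u_i$ on $P$. Among blocks of the same parity, the left rail thus visits higher blocks first.

Within one block, list the positions on $P$ of the nodes $u_i$ of the far scales, in increasing order of $i$. This sequence has at most $r^2$ terms, and it splits into at most $2r$ monotone subsequences. To see this, remove non-decreasing subsequences with $r$ terms for as long as possible, which happens at most $r$ times. Label each remaining term by the length of a longest non-decreasing subsequence of the remainder that ends in it. There are fewer than $r$ labels, and terms with the same label form a decreasing subsequence.

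Number the subsequences of each block by $h=1,\dots,2r$, allowing empty ones. For each parity and each $h$, form a class from the $h$-th subsequences of all blocks of that parity. Make each non-decreasing subsequence one run, and make each term of a decreasing subsequence a run of its own. The resulting ladder is layered. This gives at most $4r$ further classes. ∎

The two kinds of scales account for $O(L/H)$ and $O(\sqrt H)$ classes, respectively. Balancing these numbers is what produces the exponent $1/3$.

**Theorem 3.** *Algorithm 2 runs in polynomial time and is an $O((\log T)^{1/3})$-approximation algorithm for every horizon $T\ge2$.*

*Proof.* For $T\ge|A_p|+1$, this is Theorem 2. Otherwise, the running time follows from Lemma 3. Let ALG be the savings of the returned plan. Then $\mathrm{ALG}\ge V$. By Lemma 4, one of the two computed ladders has worth at least $\frac1{5r}\sum_{i\in I}2^ig_i$, and its plan saves at least half of this. Substituting into (4) gives
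$$\mathrm{OPT}\le\bigl(2+\ln(32L^2)+320\,r\bigr)\,\mathrm{ALG}=O(L^{1/3})\,\mathrm{ALG}.\qquad∎$$

Our last result explains why Theorem 1 uses hypotheses other than $\mathrm P\ne\mathrm{NP}$.

**Proposition 1.** *There is an $O(\log\log T)$-approximation algorithm whose running time is quasi-polynomial in the input size.*

*Proof.* By Theorem 2, we may assume that $T\le|A_p|$. Modify Algorithm 2 to optimize over all feasible ladders, layered or not. This can be done by enumerating the scales, the order of the left marks, the marked nodes and the allowances, for which there are $(nT)^{O(L)}$ choices. By (5) and (6), the bridges $Q_i$, $i\in I$, are the rungs of a single feasible ladder. Inequality (4) then gives the ratio $66+\ln(32L^2)$. ∎

Bounded horizons can be solved exactly by enumeration. Hence, for any fixed $\varepsilon>0$, approximating the savings within $O((\log T)^\varepsilon)$ is not NP-hard unless every problem in NP has a quasi-polynomial time algorithm.

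## 7 Conclusions and Extensions

We have studied how much of the achievable savings can be secured in incremental network design with shortest paths. A constant fraction can be secured when there is time to build every arc. For arbitrary horizons, we obtained the ratio $O((\log T)^{1/3})$, which is optimal up to a constant factor under SPCH. We have not optimized the constants. The guarantee of Theorem 3 improves on the bound $L$ only for very long horizons, although Algorithm 2 is never worse than the single-path plan.

The approximation guarantees and the hardness results also hold for undirected networks. For the algorithms, replace each existing edge by two opposite arcs. Replace each potential edge $\{u,v\}$ by a potential arc $(x,y)$ of the same length between two new nodes, together with existing arcs $(u,x)$, $(v,x)$, $(y,u)$ and $(y,v)$ of length zero. For hardness, ignore the directions in Lemma 1. Every typed edge is longer than $Z$, so a path with positive gain still uses exactly one. The decoding needs only the gain and the upper bound on $T-c(W)$ in (1), and the distance from each port to both ends of its branch. None of these is affected.

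Several questions remain. We do not know whether a constant ratio can be excluded assuming only $\mathrm{FPT}\ne\mathrm W[1]$, or whether the case $T\ge|A_p|+1$ admits an approximation scheme. It would also be interesting to treat discounted savings, for which the number of relevant time scales need not be logarithmic in $T$.

## References

[1] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM* 42 (1995), 844–856.

[2] M. Baxter, T. Elgindy, A. T. Ernst, T. Kalinowski and M. W. P. Savelsbergh. Incremental network design with shortest paths. *European Journal of Operational Research* 238 (2014), 675–684. Preprint, Optimization Online, 2013.

[3] A. Bernstein, Y. Disser and M. Groß. General bounds for incremental maximization. arXiv:1705.10253.

[4] K. K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov and M. Wahlström. Optimal FPT-approximability for modular linear equations. arXiv:2604.10369.

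[5] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and Directed Steiner Network. arXiv:1805.03867.

[6] Y. Disser, M. Klimm, A. Lutz and D. Weckbecker. Fractionally subadditive maximization under an incremental knapsack constraint. arXiv:2106.14454.

[7] K. Engel, T. Kalinowski and M. W. P. Savelsbergh. Incremental network design with minimum spanning trees. arXiv:1306.1926.

[8] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica* 2 (1935), 463–470.

[9] M. X. Goemans and F. Unda. Approximating incremental combinatorial optimization problems. *APPROX/RANDOM 2017*, 6:1–6:14.

[10] A. Gupta, M. Hajiaghayi, V. Nagarajan and R. Ravi. Dial a ride from $k$-forest. *ACM Transactions on Algorithms* 6 (2010).

[11] T. Kalinowski, D. Matsypura and M. W. P. Savelsbergh. Incremental network design with maximum flows. arXiv:1312.6447.

[12] A. Khodaverdian, B. Weitz, J. Wu and N. Yosef. Steiner network problems on temporal graphs. arXiv:1609.04918.

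[13] D. Lokshtanov, M. S. Ramanujan, S. Saurabh and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. *SODA 2020*.

[14] P. Manurangsi, A. Rubinstein and T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. arXiv:2011.05555.

[15] Subspace recovery and polynomial inapproximability of parameterized $k$-Clique. arXiv:2612.22155.
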